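# The Optimal Rejection Rate of Agnostic Pointwise-Competitive Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier is *pointwise competitive* if every prediction it does not withhold is the prediction of the best classifier in the class. Wiener and El-Yaniv (2015) showed that, for linear classifiers under a Gaussian mixture and a $(\beta_1,\beta_2)$-Bernstein condition, such a classifier can be learned from $m$ examples while rejecting mass $(\mathrm{polylog}(m)/m)^{\beta_2/2}$. We determine the optimal rate. In $\mathbb R^d$, for $\beta_1$ above an absolute constant, it is
$$\Theta\left((\ln m)^{(d-1)/2}\,(\ln\ln m/m)^{\beta_2/(2-\beta_2)}\right).$$
More generally, we prove a coverage bound for every finite mixture of log-concave distributions, and a lower bound that matches it, up to a factor depending only on $d$, for every individual log-concave marginal. The optimal strategy needs to know neither the marginal nor the Bernstein parameters. We also obtain fast coverage, uniformly over the target, for a nonlinear class: the signs of multi-affine polynomials.

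## 1. Introduction

How much of the domain must a learner give up if it may never contradict the best model in its class? Without noise, the learner should abstain wherever two consistent hypotheses disagree (El-Yaniv & Wiener, 2010). For noisy problems, Wiener and El-Yaniv (2015) proposed the low error selective strategy (LESS). Their main result for linear classifiers in $\mathbb R^d$ assumes a Gaussian mixture marginal and a $(\beta_1,\beta_2)$-Bernstein excess loss class. It bounds the coverage of LESS by
$$\Phi(f,g)\ge 1-\beta_1\cdot O\left((\mathrm{polylog}(m)\log(1/\delta)/m)^{\beta_2/2}\right).$$

Known tools already improve on this. Localization, as used in active learning (Koltchinskii, 2010; Hanneke, 2011, 2014), replaces the exponent $\beta_2/2$ with $\kappa\triangleq\beta_2/(2-\beta_2)$. Together with the disagreement bound of Wiener, Hanneke, and El-Yaniv (2015), it gives rejection mass $O((\ln m)^{d-1}(\ln\ln m/m)^\kappa)$. This is the best target-independent bound we can assemble from the literature, and we take it as the benchmark.

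We improve on this benchmark and show that the result is optimal. For a mixture of $n$ Gaussians we prove (Corollary 10) that
$$\Phi(f,g)\ge 1-C_d\,n\,(\ln m)^{\frac{d-1}{2}}\left(\frac{\beta_1^{2/\beta_2}\,\ln(n\ln(m)/\delta)}{m}\right)^{\kappa}.$$
Already for a single Gaussian, no strategy with the pointwise guarantee of LESS can do better by more than a constant factor. In particular, the iterated logarithm is necessary.

The rate is governed by the *wet part* of the marginal, which is the union of all halfspaces of mass at most $r$. Call its mass $w(r)$. For every log-concave marginal, Theorems 8 and 13 show that the optimal rejection mass has order $w(r)$, where $r$ solves
$$m\,\beta_1^{-2/\beta_2}\,r^{1/\kappa}\asymp\ln\frac{w(r)}{\delta r}.$$
The upper bound extends to arbitrary finite mixtures. When the best classifier cuts every component, the logarithms of $m$ disappear and the dependence on $d$ is polynomial (Corollary 11).

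Sections 3 and 4 present the strategy and a general coverage bound, both built from known ideas. The new upper and lower bounds are in Sections 5 and 6. Section 7 addresses a question of Wiener and El-Yaniv, who asked whether their bounds extend beyond linear classifiers and rectangles. We show that they extend to multi-affine polynomial classifiers under a broad family of smooth densities.

## 2. Selective Classifiers and Bernstein Classes: Preliminary Definitions

Let $\mathcal F$ be a class of functions from $\mathcal X$ to $\{\pm1\}$ with VC-dimension at most $V$, where $V\ge1$. The learner receives a sample $S_m$ of $m\ge3$ independent examples from $P(X,Y)$. We write $R(f)\triangleq P(f(X)\ne Y)$, and let $f^*\in\mathcal F$ be a minimizer of $R$, which we assume exists. The usual measurability conditions are assumed, and $0<\delta\le1/4$ throughout.

A *selective classifier* $(f,g)$ predicts $f(x)$ when $g(x)=1$ and abstains when $g(x)=0$. Its *coverage* is $\Phi(f,g)\triangleq\mathbb E\,g(X)$. It is *pointwise competitive* if $f(x)=f^*(x)$ whenever $g(x)=1$.

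A learning strategy, possibly randomized, is *$\delta$-valid* for a marginal $\mu$ if, for every $P$ with marginal $\mu$ and every choice of $f^*$, its output is pointwise competitive with probability at least $1-\delta$. Validity involves no assumption on the noise. LESS is $\delta$-valid for all marginals (Wiener & El-Yaniv, 2015, Lemma 3).

Let $\rho(f,f')\triangleq P(f(X)\neq f'(X))$ and $B(f,t)\triangleq\{f'\in\mathcal F:\rho(f,f')\le t\}$. For $G\subseteq\mathcal F$, let $DIS(G)$ be the set of points on which two members of $G$ differ, and let $\Delta G$ be its probability.

For $\beta_1\ge1$ and $0<\beta_2\le1$, we call $P$ *$(\beta_1,\beta_2)$-Bernstein* if $\rho(f,f^*)\le\beta_1(R(f)-R(f^*))^{\beta_2}$ for all $f\in\mathcal F$. For the 0/1 loss, this is the usual condition on the excess loss class. Define
$$\gamma(t)\triangleq\beta_1^{-1/\beta_2}t^{1/\beta_2-1},\qquad I(t)\triangleq m\,t\,\gamma(t)^2=m\,\beta_1^{-2/\beta_2}t^{1/\kappa}.$$
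The Bernstein condition then reads
$$R(f)-R(f^*)\ge t\,\gamma(t),\qquad\text{where } t=\rho(f,f^*). \tag{1}$$
The function $\gamma$ is nondecreasing and is at most $1/\beta_1$ on $(0,1]$. Also, $I(at)\ge aI(t)$ for $a\ge1$.

The symbols $c,C$ denote positive absolute constants, and $c_d,C_d$ denote positive constants depending only on $d$. Their values may change between occurrences.

## 3. Paired Error Selective Strategy (PESS)

Our only uniform deviation bound is the following one, in the form given by Har-Peled and Sharir (2011).

**Theorem 1** (Li, Long, & Srinivasan, 2001). *Let $\mathcal A$ be a family of events of VC-dimension at most $V$, let $Q$ be a distribution, and let $\epsilon,p,\delta'\in(0,1/2]$. Let $\hat Q$ be the empirical measure of at least $C(V\ln(1/p)+\ln(1/\delta'))/(\epsilon^2p)$ independent draws from $Q$. Then, with probability at least $1-\delta'$,*
$$|\hat Q(A)-Q(A)|\le\epsilon\max\{Q(A),p\}\quad\text{for all }A\in\mathcal A.$$

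LESS allows every hypothesis the same slack in empirical error. Strategy 1 instead compares each hypothesis with an empirical risk minimizer by a sign test on fresh data. The slack then shrinks with the number of examples on which the two differ.

**Strategy 1** Paired error selective strategy (PESS)

**Input:** $S_m,\delta$. **Output:** a selective classifier $(f,g)$.

1. Take disjoint parts $S',S''$ of $S_m$, each of size $m'=\lfloor m/2\rfloor$. Let $\hat f$ minimize the empirical error on $S'$.
2. For $f'\in\mathcal F$, let $N^+(f')$ count the examples in $S''$ on which $f'$ errs and $\hat f$ does not. Let $N^-(f')$ count those on which $\hat f$ errs and $f'$ does not.
3. Set $G=\left\{f':N^+(f')-N^-(f')\le\sqrt{2(N^+(f')+N^-(f'))\ln(2/\delta)}\right\}$.
4. Set $f=\hat f$, and set $g(x)=1$ exactly when $x\notin DIS(G)$.

**Lemma 2** (pointwise competitiveness). *For every $P$, with probability at least $1-\delta/2$, we have $f^*\in G$ and the output of PESS is pointwise competitive.*

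*Proof.* Condition on $S'$ and on the set of positions in $S''$ at which $f^*$ and $\hat f$ differ. Then $N^+(f^*)-N^-(f^*)$ is a sum of $N^+(f^*)+N^-(f^*)$ independent signs. Their mean is nonpositive because $R(f^*)\le R(\hat f)$. Hoeffding's inequality gives $\Pr(f^*\notin G)\le\delta/2$. Since $\hat f\in G$ always, $f^*\in G$ implies that $\hat f=f^*$ outside $DIS(G)$. □

## 4. A General Coverage Bound for PESS in Terms of Disagreement Sets

The next lemma is a version of the standard localization argument (Giné & Koltchinskii, 2006; Hanneke, 2014). We prove it in full because our matching bounds leave no room for an extra logarithm.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $P$ be $(\beta_1,\beta_2)$-Bernstein, and let $r\in(0,1]$ satisfy*
$$I(t)\ge C_0\left(V\ln\left(2+\frac{\Delta B(f^*,2t)}{t}\right)+\ln\frac1\delta\right)\quad\text{for all }t\in[r,1]. \tag{2}$$
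*Then, with probability at least $1-\delta$, the output of PESS is pointwise competitive and $\Phi(f,g)\ge1-\Delta B(f^*,r)$.*

*Proof.* Let $A_f^\pm\triangleq\{(x,y):f(x)\ne f^*(x),\ y=\pm f^*(x)\}$. Then
$$R(f)-R(f^*)=P(A_f^+)-P(A_f^-),\qquad \rho(f,f^*)=P(A_f^+)+P(A_f^-).$$
Each of the families $\{A_f^+\}$ and $\{A_f^-\}$ has VC-dimension at most $V$. For $j\ge0$ with $t_j\triangleq2^jr\le1$, put $e_j\triangleq t_j\gamma(t_j)$. We claim that, with probability at least $1-\delta/2$, the empirical measure $\hat P$ of each of $S'$ and $S''$ satisfies
$$|\hat P(A_f^\pm)-P(A_f^\pm)|\le e_j/16\quad\text{for all such $j$ and all }f\in B(f^*,2t_j). \tag{3}$$

Fix $j$, and let $v=\max\{t_j,\Delta B(f^*,2t_j)\}$. Enlarge the event $X\in DIS(B(f^*,2t_j))$ to an event $D$ of probability $v$, attaching an independent uniform variable to each example if necessary. Set
$$Q=P(\cdot\mid D),\qquad p=\frac{t_j}{2v},\qquad\epsilon=\frac{\gamma(t_j)}{96},\qquad\delta'=\frac{2^{-j}\delta}{24}.$$
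By (2), and since $I(t_j)\ge2^jI(r)\ge2^jC_0$, a large $C_0$ makes $m't_j\epsilon^2$ exceed any prescribed constant multiple of $V\ln(1/p)+\ln(1/\delta')$.

A Chernoff bound therefore gives $|\hat P(D)-v|\le\epsilon v$, except with probability $\delta'$. On this event at least $m'v/2$ examples fall in $D$, which suffices to apply Theorem 1 to each family under $Q$. Since $Q(A_f^\pm)\le4p$, we get
$$|\hat P(A_f^\pm)-P(A_f^\pm)|\le 2v\cdot4\epsilon p+4p\cdot\epsilon v=6\epsilon t_j=e_j/16.$$
There are six failure events for each $j$, and their probabilities sum over all $j$ to at most $\delta/2$. This proves (3).

Assume (3), and let $t_j<\rho(f,f^*)\le2t_j$. By (1), the empirical error of $f$ exceeds that of $f^*$ by at least $7e_j/8$ on both parts of the sample. Hence $\hat f\in B(f^*,r)$. Applying (3) with $j=0$ to both parts shows that the error of $\hat f$ on $S''$ exceeds that of $f^*$ by at most $e_0/4$. Consequently,
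$$N^+(f)-N^-(f)\ge\tfrac58m'e_j,$$
$$N^+(f)+N^-(f)\le m'\left(2t_j+\tfrac{e_j}8+r+\tfrac{e_0}8\right)\le4m't_j.$$
For large $C_0$ we have $m't_j\gamma(t_j)^2>21\ln(2/\delta)$, so $f\notin G$. Thus $G\subseteq B(f^*,r)$, and Lemma 2 completes the proof. □

## 5. Coverage Bounds for Linear Classifiers in Terms of the Wet Part

In this section and the next, $\mathcal X=\mathbb R^d$ with $d\ge2$. Halfspaces may be open or closed, and include $\emptyset$ and $\mathbb R^d$. The class $\mathcal F$ consists of the classifiers $f_H$ that equal $+1$ exactly on a halfspace $H$, so $V=d+1$.

Let $\mu$ be a distribution with a log-concave density. Log-concavity is preserved by affine maps, by taking marginals, and by conditioning on convex sets. A distribution is *isotropic* if it has mean zero and identity covariance. We use two more standard facts.

**Lemma 4** (see Lovász & Vempala, 2007; Kim & Samworth, 2016). *(a) A halfspace whose boundary contains the mean of a log-concave density has mass at least $1/e$. (b) An isotropic log-concave density $p$ in dimension one or two satisfies $p(z)\le Ce^{-c|z|}$ everywhere, and $p(z)\ge c$ for $|z|\le1/9$.*

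The *wet part* $W(t)$ of $\mu$ is the union of all halfspaces of mass at most $t$. Put $w(t)\triangleq\mu(W(t))$, so that $w(t)\ge\min\{t,1\}$. The following estimates are known, and Appendix A gives short proofs.

**Lemma 5** (Pafis, 2026; Giannopoulos & Pafis, 2026). *For every log-concave $\mu$ on $\mathbb R^d$ and every $t>0$, (a) $w(t)\le C_dt^{2/(d+1)}$, and (b) $w(2t)\le C_dw(t)$.*

Using (a), fix $\tau=\tau_d\in(0,1/8]$ such that $w(\tau)\le1/8$ for all log-concave distributions on $\mathbb R^d$. Applying this to $\mu(\cdot\mid A)$ gives
$$\mu\big(A\cap W(\tau\mu(A))\big)\le\mu(A)/8\quad\text{for every convex set }A. \tag{4}$$

Let $H$ be a halfspace of mass $q\in(0,1/2]$. Denote by $H[s]$ the translate of $H$ that has mass $s$, with $H[0]=\emptyset$ and $H[1]=\mathbb R^d$. The *slab* of $H$ is
$$T_H\triangleq H[(2-\tau)q]\setminus H[\tau q].$$
The next lemma says that near agreement with $H$ on its slab controls disagreement everywhere. Its constant depends on neither $q$ nor $\tau$.

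**Lemma 6.** *There is an absolute constant $K\ge1$ such that the following holds. Let $\mu(H)=q\le1/2$ and $0<K\sqrt d\,t\le q$. Then the union of the sets $H\triangle H'$, over all halfspaces $H'$ with $\mu((H\triangle H')\cap T_H)\le t$, has mass at most $K\sqrt d\,t$.*

*Proof.* We first choose coordinates. As $s$ moves from $0$ to $q$, the mean of $\mu$ conditioned on $T=H[s+q]\setminus H[s]$ moves continuously from inside $H$ to outside $H$. Choose $s$ so that it lies on the boundary. Lemma 4(a) gives $q/e\le s\le q-q/e$, so $T\subseteq T_H$. After an affine change of coordinates, $\mu(\cdot\mid T)$ is isotropic and $H=\{x_1\ge0\}$ up to its boundary. Write $x=(x_1,x')$.

For a unit vector $v\in\mathbb R^{d-1}$, let $p_v$ be the density of $(x_1,\langle v,x'\rangle)$ under the measure $\mu/q$. It is log-concave, and its restriction to the strip corresponding to $T$ is an isotropic probability density. By Lemma 4(b), this strip contains all $(z,y)$ with $|z|\le1/10$. For $|z|>1/10$, put $\lambda=1/(10|z|)$. Then
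$$p_v(z,y)^\lambda\,p_v(0,0)^{1-\lambda}\le p_v(\lambda z,\lambda y)\le Ce^{-c\lambda|y|}.$$
Since $p_v(0,0)\ge c$, there are absolute constants $C_1,c_1$ such that
$$p_v(z,y)\le C_1e^{C_1|z|-c_1|y|}\quad\text{on all of }\mathbb R^2. \tag{5}$$

Next we locate $H'$. Put $\epsilon=t/q\le1/(K\sqrt d)$. Suppose $H'$ is given by the sign of $ax_1+u\langle v,x'\rangle+b$, with $u\ge0$ and $|v|=1$. On the square $[-1/20,1/20]^2$ we have $p_v\ge c$, so the projection of $H\triangle H'$ covers area at most $C\epsilon$ of this square.

If $a\le0$, this projection contains at least one of $(z,y)$ and $(-z,y)$ whenever $z\ne0$. That is impossible for large $K$, so we may take $a=1$. For $1/40\le|y|\le1/20$ with $yb\ge0$, the section of the projection at height $y$ has length at least $\min\{1/20,(u+|b|)/40\}$ inside the square. Hence, for large $K$, $u+|b|\le C_2\epsilon$ with $C_2$ absolute. It follows that every set $H\triangle H'$ in the union lies in
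$$U\triangleq\{x:|x_1|\le C_2\epsilon(1+|x'|)\}.$$

It remains to bound $\mu(U)$. Let $v$ now be random, with independent symmetric coordinates $\pm1/\sqrt{d-1}$. Khintchine's inequality gives $\mathbb E_v|\langle v,x'\rangle|\ge|x'|/(2\sqrt d)$. With $\zeta=c_1/(4\sqrt d)$, Jensen's inequality yields
$$\mathbb I(x\in U)\le e^{\zeta(1+|x'|)-\zeta|x_1|/(C_2\epsilon)}\le e^{\zeta}\,\mathbb E_v\,e^{c_1|\langle v,x'\rangle|/2-\zeta|x_1|/(C_2\epsilon)}.$$
For large $K$ we have $\zeta/(C_2\epsilon)\ge2C_1$. Integrating and using (5),
$$\frac{\mu(U)}q\le C\iint e^{-\zeta|z|/(2C_2\epsilon)-c_1|y|/2}\,dz\,dy\le C_3\sqrt d\,\epsilon.$$
The constant $C_3$ does not depend on $K$, so we may take $K\ge C_3$. □

**Lemma 7.** *Let the marginal be $\mu$, let $f\in\mathcal F$, and let $q$ be the mass of the lighter side of $f$. If $K\sqrt d\,t\le q$, then $\Delta B(f,t)\le K\sqrt d\,t$. For every $t>0$,*
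$$\Delta B(f,t)\le w(2K\sqrt d\,t).$$

*Proof.* The first claim follows from Lemma 6, and it implies the second when $K\sqrt d\,t\le q$. Otherwise, every $f'\in B(f,t)$ assigns the minority label of $f$ to a halfspace of mass at most $q+t\le2K\sqrt d\,t$. All these classifiers agree outside $W(2K\sqrt d\,t)$. □

A constant classifier has $\Delta B(f,t)=w(t)$. By Lemma 5(b), it is therefore the worst target up to a factor $C_d$.

Now let the marginal be $\sum_{k=1}^n\pi_k\mu_k$, with positive weights $\pi_k$ and log-concave components $\mu_k$ whose wet parts have masses $w_k$. Define
$$\omega(t)\triangleq\sum_{k=1}^n\pi_k\,w_k(t/\pi_k),\qquad L(t)\triangleq\ln\frac{\omega(t)}{\delta t}.$$
Classifiers within distance $t$ under the mixture are within distance $t/\pi_k$ under $\mu_k$. With subscripts indicating the component, Lemma 7 gives
$$\Delta B(f,t)\le\sum_k\pi_k\,\Delta_kB_k(f,t/\pi_k)\le\omega(2K\sqrt d\,t). \tag{6}$$

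For $t\le1$ we have $\omega(t)\ge\sum_k\min\{t,\pi_k\}\ge t$, so $L(t)\ge\ln(1/\delta)>1$. Lemma 5(b) gives $\omega(t)\le\omega(at)\le(2a)^{C_d}\omega(t)$ for $a\ge1$. Hence, when $at\le1$,
$$|L(at)-L(t)|\le C_d\ln(2a),\qquad\text{and therefore}\qquad\frac{I(at)}{L(at)}\ge c_d\sqrt a\;\frac{I(t)}{L(t)}. \tag{7}$$

We can now state the main coverage bound. The parameter $\Lambda$ lets us solve the equation $I(r)=L(r)$ only approximately.

**Theorem 8.** *Let $P$ be $(\beta_1,\beta_2)$-Bernstein, with a marginal that is a finite mixture of log-concave densities. Let $\Lambda\ge1$, and let $r\in(0,1]$ satisfy $L(r)\le\Lambda I(r)$. Then, with probability at least $1-\delta$, the output of PESS is pointwise competitive and*
$$\Phi(f,g)\ge1-C_{d,\Lambda}\,\omega(r),$$
*where $C_{d,\Lambda}$ depends only on $d$ and $\Lambda$.*

*Proof.* By (6) and Lemma 5(b), the right side of (2) is at most $C_dL(t)$. By (7), there is $a=a(d,\Lambda)\ge1$ such that the inequality in (2) holds for all $t\in[ar,1]$. If $ar\le1$, Lemma 3 and (6) bound the rejected mass by $\omega(2K\sqrt d\,ar)\le C_{d,\Lambda}\omega(r)$. If $ar>1$, then $a\,\omega(r)>1$, so the coverage bound is trivial and Lemma 2 suffices. □

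**Remark 9.** Components supported on a proper affine subspace can be included. Replace such a component by its product with a Gaussian in the orthogonal directions, and replace each halfspace by the cylinder over its trace on the subspace. This preserves disagreement probabilities, so (6) holds with the wet part of the product. In particular, the next corollary allows singular covariances.

**Corollary 10.** *Let $P$ be $(\beta_1,\beta_2)$-Bernstein, with a marginal that is a mixture of $n$ Gaussians. Then, with probability at least $1-\delta$, the output of PESS is pointwise competitive and*
$$\Phi(f,g)\ge1-C_d\,n\,(\ln m)^{(d-1)/2}\,r,\qquad r=\left(\frac{\beta_1^{2/\beta_2}\ln(n\ln(m)/\delta)}{m}\right)^{\kappa}.$$

*Proof.* The function $w$ is affine invariant. For the standard Gaussian and $t\le1/2$, we have $W(t)=\{|x|\ge z\}$, where $\Pr(X_1\ge z)=t$. The usual tail estimates give $t\asymp(1+z)^{-1}e^{-z^2/2}$ and $w(t)\asymp(1+z)^{d-2}e^{-z^2/2}$. Since $(1+z)^2\asymp\ln(e/t)$, and $w(t)=1$ for $t\ge1/2$,
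$$c_d\,t\ln^{(d-1)/2}(e/t)\le w(t)\le C_d\,t\ln^{(d-1)/2}(e/t)\qquad(0<t\le1). \tag{8}$$
We may assume $r\le1$. Since $r\ge1/m$, (8) gives $\omega(r)\le C_dnr(\ln m)^{(d-1)/2}$. Therefore $L(r)\le C_d\ln(n\ln(m)/\delta)=C_dI(r)$, and Theorem 8 applies. □

The powers of $\ln m$ come from components that $f^*$ almost misses. When there are none, all constants are absolute.

**Corollary 11.** *Let $P$ be as in Theorem 8. Suppose that, for every $k$, both sides of $f^*$ have mass at least $\lambda>0$ under $\pi_k\mu_k$. Let*
$$r=\left(\frac{C\beta_1^{2/\beta_2}\,(d\ln(d/\lambda)+\ln(1/\delta))}{m}\right)^\kappa$$
*for a sufficiently large absolute constant $C$. If $K\sqrt d\,r\le\lambda$, then with probability at least $1-\delta$ the output of PESS is pointwise competitive and $\Phi(f,g)\ge1-Kn\sqrt d\,r$.*

*Proof.* Lemma 7 and the first inequality in (6) give $\Delta B(f^*,t)\le Kn\sqrt d\,t$ whenever $K\sqrt d\,t\le\lambda$. Since $n\le1/\lambda$, we have $\Delta B(f^*,t)\le K\sqrt d\,t/\lambda$ for all $t$. Thus (2) holds, and Lemma 3 applies. □

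## 6. Matching Lower Bounds for Every Log-Concave Marginal

The lower bound starts from a labeling under which all halfspaces of small mass are tied for best. A valid strategy must then reject most of a wet part. This labeling is not Bernstein, but it becomes Bernstein once we plant a weak signal in the slab of one halfspace. If there are many nearly disjoint slabs to choose from, the strategy cannot detect the signal and must still reject.

To obtain the full term $\ln(w(r)/r)$, we need to know how the number of slabs depends on their permitted overlap.

**Lemma 12.** *Let $\mu$ be log-concave, $0<q\le1/2$ and $0<\epsilon\le1$. There are halfspaces $H_1,\dots,H_N$ of mass $q$ such that*
$$N\ge e^{-C_d/\epsilon}\,\frac{w(q)}q\qquad\text{and}\qquad\mu(T_{H_i}\cap H_j[2q])<\epsilon q\quad\text{for all }i<j.$$

*Proof.* We first note that a real random variable $Z$ with a log-concave density satisfies
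$$\Pr(|Z|\le a)\ge\alpha\quad\Longrightarrow\quad\mathbb E|Z|\le Ca/\alpha. \tag{9}$$
Indeed, its density is at least $\alpha/(2a)$ at some $z\in[-a,a]$. If $\sigma$ is its standard deviation, Lemma 4(b) bounds the density there by
$$(C/\sigma)\,e^{-c|z-\mathbb EZ|/\sigma}\le \frac{C}{\sigma+c|z-\mathbb EZ|}.$$
Now (9) follows from $\mathbb E|Z|\le a+|z-\mathbb EZ|+\sigma$.

Fix $H$ of mass $q$. Call a halfspace $H'$ of mass $q$ a *neighbor* of $H$ if $\mu(T_H\cap H'[2q])\ge\epsilon q$. We claim that the union of the neighbors has mass at most $e^{C_d/\epsilon}q$.

Use the coordinates from the proof of Lemma 6. Conditioned on $H[2q]$, the event $|x_1|\le1/10$ has probability at least $c$. By (9), $\mathbb E[\,|x_1|\mid H[2q]\,]\le C$. The two pieces of $H[2q]\setminus T_H$ lie on opposite sides of $x_1=0$, and each has conditional probability $\tau/2$. Markov's inequality therefore gives $T_H\subseteq\{|x_1|\le C/\tau\}$.

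For a neighbor $H'$, a second use of (9) gives $\mathbb E[\,|x_1|\mid H'[2q]\,]\le C_d/\epsilon$. Put $t=q/(3K\sqrt d)$. By Markov's inequality, there is a single slab $E=\{|x_1|\le C_d/\epsilon\}$ such that $\mu(H'\setminus E)\le t$ for all neighbors. Integrating (5) shows that $\mu(E)\le e^{C_d/\epsilon}q$.

Haussler's (1995) packing bound states that a family of VC-dimension at most $V$, whose pairwise symmetric differences have probability more than $\alpha\in(0,1]$, has at most $(C/\alpha)^V$ members. We apply it under $\mu(\cdot\mid E)$. A maximal family of neighbors with pairwise $\mu((H'\triangle H'')\cap E)>t$ has at most $(C\mu(E)/t)^{d+1}\le e^{C_d/\epsilon}$ members.

Every neighbor is within $\mu$-distance $3t$ of a member of this family. By Lemma 6, the halfspaces within distance $3t$ of one member together cover mass at most $2q$. This proves the claim.

Finally, choose $H_1,H_2,\dots$ so that none is a neighbor of an earlier one. The set $W(q)$ is the union of the halfspaces of mass exactly $q$. By the claim, another choice is available as long as $Ne^{C_d/\epsilon}q<w(q)$. □

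In the next theorem there is one component, so $\omega=w$.

**Theorem 13.** *Let $\mu$ have a log-concave density, and let $\beta_1\ge6K$, $\beta_2\in(0,1]$, $\delta\le1/64$ and $\Lambda\ge1$. Let $r\in(0,1]$ satisfy $I(r)\le\Lambda L(r)$. For every strategy that is $\delta$-valid for $\mu$, there is a $(\beta_1,\beta_2)$-Bernstein distribution with marginal $\mu$ under which, with probability at least $1/2$,*
$$\Phi(f,g)\le1-c_{d,\Lambda}\,w(r).$$
*Here $c_{d,\Lambda}>0$ depends only on $d$ and $\Lambda$. The strategy may know $\mu$, $\beta_1$ and $\beta_2$.*

*Proof.* For a large $a=a(d,\Lambda)$, set
$$r'=r/a,\qquad q=\tau r'/4,\qquad h=3K\gamma(r')\le1/2,\qquad J=mqh^2.$$
Then $J\le CI(r')$. By (7), $I(r')\le C_d\Lambda a^{-1/2}L(r')$ and $L(r')\le C_dL(q)$. We can therefore choose $a$ so that
$$J\le\xi L(q), \tag{10}$$
where $\xi=\xi_d>0$ is a small constant fixed below.

We specify distributions with marginal $\mu$ by their regression functions $\mathbb E[Y\mid X=x]$. Let $P_0$ have regression function
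$$\eta_0=\begin{cases}0&\text{on }W(\tau q),\\-h&\text{on }W(2q)\setminus W(\tau q),\\-1&\text{elsewhere.}\end{cases}$$
For a halfspace $H$ of mass $q$, let $P_H$ have regression function $\eta_H$, equal to $hf_H$ on $T_H$ and to $\eta_0$ elsewhere. Note that $T_H\subseteq W(2q)$.

*Each $P_H$ is Bernstein.* Since $H\setminus T_H\subseteq W(\tau q)$, we have $\eta_Hf_H\ge0$ everywhere. Thus $f_H$ is a Bayes classifier, and the excess risk of $f_{H'}$ is $\int_{H\triangle H'}|\eta_H|\,d\mu$. Let $t=\mu(H\triangle H')>0$. We verify (1) in three cases.

1. Suppose $t\le2q$. Project onto a plane containing the normals of $H$ and $H'$. If $\mu((H\triangle H')\cap T_H)\le t/(3K)$, then Lemma 6 in dimension two would give $t\le\sqrt2\,t/3$, which is false. So the excess risk is at least $ht/(3K)=t\gamma(r')\ge t\gamma(t)$.

2. Suppose $2q<t\le r'$. The convex set $A=H'\setminus H$ has mass at least $t/2>q$. By (4), at least $7/8$ of its mass lies outside $W(\tau q)$, where $|\eta_H|\ge h$. The excess risk is at least $7ht/16\ge t\gamma(t)$.

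3. Suppose $t>r'$. Now $\mu(A)\ge t/2>2q/\tau$. By (4), at least $7/8$ of the mass of $A$ lies outside $W(2q)$, where $|\eta_H|=1$. The excess risk is at least $7t/16\ge t/\beta_1\ge t\gamma(t)$.

*The strategy rejects under $P_0$.* The constant $-1$ minimizes the risk under $P_0$, and so does every $f_{H'}$ with $\mu(H')\le\tau q$. Each $x\in W(\tau q)$ thus receives opposite labels from two minimizers. Validity implies that $x$ is accepted with probability at most $2\delta$. Let $\mathcal E$ be the event that the rejected mass is less than $w(\tau q)/2$. By Fubini's theorem and Markov's inequality, $P_0^m(\mathcal E)\le4\delta$.

*The planted signal is not detected.* Let $\ell_H=dP_H^m/dP_0^m$. The likelihood ratio of a single example is $(1+y\eta_H(x))/(1+y\eta_0(x))$ on $T_H$, and is $1$ elsewhere. Summing over the two labels gives
$$\mathbb E_0[\ell_H\ell_{H'}]=\left(1+\int_{T_H\cap T_{H'}}\frac{(\eta_H-\eta_0)(\eta_{H'}-\eta_0)}{1-\eta_0^2}\,d\mu\right)^m\le e^{6mh^2\mu(T_H\cap T_{H'})}.$$
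In particular, $\mathbb E_0\ell_H^2\le e^{12J}$. For halfspaces $H_1,\dots,H_N$ of mass $q$, put $\bar\ell=\frac1N\sum_i\ell_{H_i}$. The Cauchy–Schwarz inequality gives
$$\frac1N\sum_iP_{H_i}^m(\mathcal E)\le\sqrt{4\delta\,\mathbb E_0\bar\ell^{\,2}}. \tag{11}$$

If $J\le\ln(1/\delta)/36$, take $N=1$. The right side of (11) is then at most $2\delta^{1/3}\le1/2$.

Otherwise $J>1/9$, and we take the halfspaces of Lemma 12 with $\epsilon=1/(12J)$. By (10),
$$\ln N\ge L(q)-\ln(1/\delta)-12C_dJ\ge(1/\xi-36-12C_d)J\ge12J,$$
provided $\xi$ is small enough. Since $T_{H_j}\subseteq H_j[2q]$, distinct slabs overlap in mass less than $\epsilon q$. Therefore
$$\mathbb E_0\bar\ell^{\,2}\le e^{12J}/N+e^{6J\epsilon}\le1+\sqrt e<3,$$
and the right side of (11) is again at most $1/2$.

In both cases some $i$ has $P_{H_i}^m(\mathcal E)\le1/2$. Lemma 5(b) gives $w(\tau q)/2\ge c_{d,\Lambda}w(r)$, which finishes the proof. □

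**Remark 14.** Exact ties are not essential. For $\mu(H')\le\tau q$, replacing $\eta_0$ on $W(\tau q)$ by $\zeta f_{H'}$ makes $f_{H'}$ the unique minimizer up to null sets. As $\zeta\downarrow0$, the law of the sample converges in total variation to $P_0^m$. So the theorem also holds if validity is required only when the minimizer is unique in this sense.

Define the *optimal rejection rate* of $\mu$ as the infimum of the numbers $z$ for which some $\delta$-valid strategy rejects mass at most $z$, with probability at least $1-\delta$, under every $(\beta_1,\beta_2)$-Bernstein distribution with marginal $\mu$.

The function $I$ is continuous and vanishes at zero, while $L>1$ and, by (7), $L$ jumps by at most a factor $C_d$. Hence, whenever $I(1)\ge\ln(1/\delta)$, some $r\in(0,1]$ has $c_d\le I(r)/L(r)\le C_d$. For $\beta_1\ge6K$ and $\delta\le1/64$, Theorems 8 and 13 then place the optimal rejection rate between $c_dw(r)$ and $C_dw(r)$.

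**Corollary 15.** *Fix $d\ge2$, $\beta_1\ge6K$, $\beta_2\in(0,1]$ and $\delta\le1/64$. As $m\to\infty$, the optimal rejection rate is:*

1. *$\Theta\big((\ln m)^{(d-1)/2}(\ln\ln m/m)^\kappa\big)$ for a nonsingular Gaussian, and also in the worst case over mixtures of a fixed number of Gaussians;*
2. *$\Theta\big((\ln m)^{d-1}(\ln\ln m/m)^\kappa\big)$ for the uniform distribution on a fixed $d$-dimensional convex polytope;*
3. *$\Theta\big((\ln m/m)^{2\kappa/(d+1)}\big)$ for the uniform distribution on a ball, and also in the worst case over mixtures of a fixed number of log-concave densities.*

*PESS attains each of these rates.*

*Proof.* The Gaussian wet part is given by (8). For a polytope $w(t)\asymp t\ln^{d-1}(e/t)$, and for a ball $w(t)\asymp t^{2/(d+1)}$ (Bárány & Larman, 1988). Take $r=(\ln\ln m/m)^\kappa$ in the first two cases and $r=(\ln m/m)^\kappa$ in the third. Then $I(r)\asymp L(r)$, so Theorems 8 and 13 both apply.

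The upper bound for Gaussian mixtures is Corollary 10. For general mixtures, $L(r)\le\ln(1/(\delta r))$, and Lemma 5(a) gives $\omega(r)\le C_d(nr)^{2/(d+1)}$. Theorem 8 applies again. □

## 7. Coverage Bounds Beyond Linear Classifiers

A polynomial is *multi-affine* if it has degree at most one in each variable. Such polynomials allow interactions of every order between distinct features, and they form a space of dimension $2^d$. In this section, $\mathcal F$ is any class of signs of nonzero multi-affine polynomials, with $\mathrm{sign}(0)=+1$. We may take $V=2^d$.

The decision boundaries can now be singular, and very different polynomials can define almost the same classifier. We therefore compare two polynomials through their ratio.

**Lemma 16.** *There is $A=A_d\ge1$ such that the following holds. Let $Q$ be an axis-parallel cube, let $AQ$ be its concentric dilate, and let $f\in\mathcal F$ and $t>0$. If $G$ consists of all $f'\in\mathcal F$ with $\mathrm{vol}(\{f'\ne f\}\cap AQ)\le t$, then*
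$$\mathrm{vol}(DIS(G)\cap Q)\le C_d\,t.$$

*Proof.* By translating and scaling, assume $Q=[-1,1]^d$. Put $\epsilon=1/(8d\,2^d)$, $A=2+6/\epsilon$ and $t'=12dt/\epsilon$. We may assume $t'\le1/2$, since otherwise the conclusion is trivial.

We begin with one variable. Let $\psi$ be a ratio of two nonzero affine functions, and let $\lambda$ be the length of $\{\psi<0\}\cap[-A,A]$. For independent uniform $s,s'\in[-1,1]$, we claim that
$$\Pr\big(|\psi(s)/\psi(s')-1|>\epsilon\big)\le6\lambda/\epsilon. \tag{12}$$
We may assume that $\lambda<1$ and that $\psi$ is not constant. If neither affine function has a root in $[1-A,A-1]$, then each varies on $[-1,1]$ by a factor of at most $1+\epsilon/3$, and the probability is zero.

Otherwise $\psi$ changes sign in $[1-A,A-1]$, so it must change sign again within distance $\lambda$. Thus $\psi(s)$ is a constant multiple of $1+b/(s-z)$, with $|b|\le\lambda$. This factor is within $\epsilon/3$ of $1$ unless $|s-z|\le3\lambda/\epsilon$. A union bound over $s$ and $s'$ proves (12).

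Now let $f=\mathrm{sign}(p)$, $f'=\mathrm{sign}(p')\in G$, and $\psi=p'/p$. Take independent uniform $X,X'\in Q$, and pass from $X'$ to $X$ by replacing one coordinate at a time. At each step (12) applies on almost every line, and the expected value of $\lambda$ is at most $t$. Hence, except with probability $6dt/\epsilon$,
$$|\psi(X)/\psi(X')-1|\le2d\epsilon=2^{-d-2}.$$
Since $\Pr(\psi(X')>0)\ge1/2$, there is a point $x'$ with $\psi(x')>0$ for which the conditional failure probability is at most $t'$. Dividing $p'$ by $\psi(x')$ does not change $f'$. After this normalization, $u=p'-p$ satisfies
$$\Pr\big(|u(X)|>2^{-d-2}|p(X)|\big)\le t'. \tag{13}$$

Let $\mathcal U$ be the set of multi-affine polynomials satisfying (13). This set is bounded. Otherwise, after normalizing and passing to a subsequence, some sequence in $\mathcal U$ would tend to infinity in absolute value almost everywhere, contradicting $t'\le1/2$.

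Choose a basis $u_1,\dots,u_k\in\mathcal U$ of the span of $\mathcal U$ whose absolute determinant is at least half the supremum over all such bases. By Cramer's rule, every $u\in\mathcal U$ is a combination of the $u_i$ with coefficients in $[-2,2]$.

Since $k\le2^d$, outside a set of probability at most $2^dt'$ we have $|u_i|\le2^{-d-2}|p|$ for all $i$. At such points $|u|\le|p|/2$ for all $u\in\mathcal U$ simultaneously, so every $f'\in G$ agrees with $f$. □

**Theorem 17.** *Let the marginal have density $e^{-\varphi}$, where $\varphi$ is continuously differentiable. Suppose that, for some $a\ge1$, $b\ge0$ and $\alpha>0$,*
$$|\nabla\varphi(x)|\le a(1+|x|)^b\quad\text{for all }x,\qquad\Pr(|X|>s)\le ae^{-s^\alpha/a}\quad\text{for all }s>0.$$
*Put $\sigma=d(1+b)/\alpha$. There is $C'=C'(d,a,b,\alpha)$ such that*
$$\Delta B(f,t)\le C'\,t\ln^\sigma(e/t)\qquad\text{for all }f\in\mathcal F\text{ and }t\in(0,1].$$
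*If $P$ is also $(\beta_1,\beta_2)$-Bernstein, then with probability at least $1-\delta$ the output of PESS is pointwise competitive and*
$$\Phi(f,g)\ge1-C'(\ln m)^\sigma\left(\frac{\beta_1^{2/\beta_2}\ln(\ln(m)/\delta)}{m}\right)^\kappa.$$

*Proof.* Constants in this proof may depend on $d,a,b,\alpha$. Let $s=1+(a\ln(a/t))^{1/\alpha}$. The mass outside the ball of radius $s$ is at most $t$. Cover this ball by $O(s^{d(1+b)})$ cubes whose side is a small constant multiple of $s^{-b}$. By the gradient bound, the density varies by a factor of at most $e$ on each dilate $AQ$.

Let $p_0$ be the minimum of the density on $AQ$. Every $f'\in B(f,t)$ differs from $f$ on volume at most $t/p_0$ there. By Lemma 16, $DIS(B(f,t))\cap Q$ has probability at most $ep_0\cdot C_dt/p_0=eC_dt$. Summing over the cubes proves the first claim.

For $t\ge1/m$, the right side of (2) is now $O(\ln(\ln(m)/\delta))$. Take $r=(C''\beta_1^{2/\beta_2}\ln(\ln(m)/\delta)/m)^\kappa$ with $C''$ large. If $r\le1$, Lemma 3 gives the second claim. Otherwise the coverage bound is trivial and Lemma 2 suffices. □

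The hypotheses hold, with $\sigma=d$, for every finite mixture of nonsingular Gaussians. They also hold for the sum of an arbitrary bounded random vector and an independent nonsingular Gaussian, so some infinite mixtures are covered.

**Remark 18.** Allowing even one squared variable destroys the conclusion, by the standard example of intervals. As $\zeta\downarrow0$, samples labeled without noise by $\mathrm{sign}((x_1-z)^2-\zeta)$ become indistinguishable from samples labeled $+1$. Under the constant labeling, a $\delta$-valid strategy therefore accepts each point with probability at most $2\delta$.

## 8. Related Work

El-Yaniv and Wiener (2010) studied pointwise-competitive classification without noise, and Wiener and El-Yaniv (2015) treated the Bernstein case. Gelbhart and El-Yaniv (2019) removed the Bernstein assumption. Their rejection bound contains a term proportional to $R(f^*)$, so it does not tend to zero on a fixed noisy problem.

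The exponent $\kappa$, and the appearance of the logarithm of the disagreement coefficient in Lemma 3, come from earlier work on localization (Giné & Koltchinskii, 2006; Koltchinskii, 2010; Hanneke, 2011, 2014). Comparing candidates with a pilot estimate on held-out data is the idea behind universal inference (Wasserman, Ramdas, & Balakrishnan, 2020). Takatsu and Kuchibhotla (2025) developed it for general risk minimizers, with adaptive diameter bounds. PESS is an instance of that construction.

For Gaussian mixtures, the best earlier target-independent bound on the disagreement coefficient that we know of is $O(\ln^{d-1}(1/t))$ (Wiener et al., 2015). The exponent $(d-1)/2$ is familiar from Gaussian random polytopes, and El-Yaniv and Wiener (2012) used it in a noise-free lower bound for the CAL algorithm. Equations (6) and (8) close this gap for the disagreement coefficient.

Balcan and Long (2013) bounded the coefficient by $O(\sqrt d\ln(1/t))$ for homogeneous halfspaces under an isotropic log-concave density. The planar step in Lemma 6 follows their approach. Zheng (2026), in work on proper agnostic learning, also uses coordinates adapted to a minority cap to pass from local to global disagreement for a pair of affine halfspaces. Lemma 6 bounds the union over all nearby halfspaces.

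Wet parts and cap coverings of convex bodies were developed by Bárány and Larman (1988). Pafis (2026) and Giannopoulos and Pafis (2026) extended the covering and doubling estimates to log-concave measures. Lemma 12 is a packing statement of the same kind, with the explicit dependence on the overlap that our lower bound needs. The second-moment method in Theorem 13 is standard in signal detection (Ingster & Suslina, 2003).

For smooth parametric classes, Friedman (2009) and Mahalanabis (2011) bounded the disagreement coefficient asymptotically at a fixed nondegenerate target, using finite-dimensional convexity. Theorem 17 is uniform over all targets, including singular ones. The basis in Lemma 16 is a barycentric spanner (Awerbuch & Kleinberg, 2008). In a different extension beyond linear models, Soltani Moakhar et al. (2026) proved polylogarithmic disagreement bounds for a restricted class of decision trees on grid-like data.

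## 9. Concluding Remarks

Under a log-concave marginal, the cost of pointwise competitiveness for linear classifiers is determined by one geometric function, which enters twice. The ratio $w(r)/r$ counts the places where a weak optimum can hide, and so sets the resolution $r$ that the sample can achieve. The mass $w(r)$ is what must be rejected at that resolution.

Several questions remain. Our upper and lower bounds differ by factors depending on $d$. For mixtures, we have shown optimality only in the worst case with $n$ fixed. Is there an equally exact description for each individual mixture? The lower bound also uses validity outside the Bernstein class, a property shared by LESS and PESS. Can a strategy that is valid only for known $\beta_1,\beta_2$ avoid the iterated logarithm? Finally, we have not determined the best logarithmic exponent in Theorem 17, and we have not addressed efficient implementation in high dimension.

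## Appendix A. Proof of Lemma 5

*Part (a).* The bound $w(t)\le C_dt^{2/(d+1)}$ holds for the uniform distribution on every convex body (Bárány & Larman, 1988). Take an upper semicontinuous version $p$ of the density of $\mu$, and translate so that its maximum $M$ is attained at the origin. For $j\ge1$, let $U_j=\{p\ge Me^{-j}\}$ and $a_j=Me^{-j}\mathrm{vol}(U_j)$. Put $U_0=\emptyset$.

Log-concavity gives $U_j\subseteq jU_1$. Since $a_1\le1$, it follows that $a_j\le e^{1-j}j^d$. A halfspace of $\mu$-mass at most $t$ contains at most a fraction $t/a_j$ of the volume of $U_j$. Also, $p\le Me^{1-j}$ on $U_j\setminus U_{j-1}$. Therefore
$$w(t)\le\sum_{j\ge1}e\,a_j\,C_d\,(t/a_j)^{2/(d+1)}=eC_d\,t^{2/(d+1)}\sum_{j\ge1}a_j^{(d-1)/(d+1)}.$$
The last sum is bounded in terms of $d$ alone.

*Part (b).* We use Lemma 12, whose proof does not rely on part (b). If $t>1/4$, then $w(2t)\le1\le4w(t)$. Otherwise let $q=2t$, and take $H_1,\dots,H_N$ from Lemma 12 with $\epsilon=\tau$.

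Obtain $M_i$ from $T_{H_i}\cap H_i[q/2]$ by removing the wet part of $\mu(\cdot\mid T_{H_i})$ at level $\tau$. Then $M_i\subseteq W(t)$, and
$$\mu(M_i)\ge(1/2-\tau)q-2q/8\ge q/8.$$
These sets are disjoint. Indeed, if $i<j$ and $M_i$ met $M_j$, then $H_j$ would contain a point of $M_i$. This would give $\mu(T_{H_i}\cap H_j)>\tau\mu(T_{H_i})\ge\tau q$, contrary to Lemma 12. Hence $w(t)\ge Nq/8\ge c_dw(2t)$. □
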